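\documentclass{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\Ne}{\mathbb{N}}
\newcommand{\vz}{\boldsymbol{z}}
\newcommand{\Alg}{\mathcal{A}}
\newcommand{\Blg}{\mathcal{B}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\Exp}{\mathsf{E}}

\begin{document}

\title{A One-Step Proof of Compression-Based PAC Bounds for Scenario Decision Making}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In scenario decision making, a decision is computed from finitely many samples of a random constraint, and its risk is the probability that it violates a new sample.
Berger bounded the probability of a large risk in terms of the compression size of the algorithm, with no nondegeneracy assumption.
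We prove this bound, with the same assumptions and constants, in two paragraphs.
A risky decision rarely passes a test on held-out scenarios, whereas a risky scenario decision passes one such test for every subsample that contains a compression set.
Counting these subsamples gives the bound.
The proof needs no tie-breaking, duality, auxiliary randomness, or recursion on the sample size.
The same count recovers and sharpens Berger's bound for algorithms that discard scenarios.
\end{abstract}

\begin{IEEEkeywords}
Scenario Approach, Sample Compression, Statistical Learning.
\end{IEEEkeywords}

\section{Introduction}\label{sec:introduction}

\IEEEPARstart{D}{ecisions} in control and planning must often meet a random constraint whose distribution is known only through samples.
In \emph{scenario decision making}, an algorithm receives $N$ independent samples of the constraint, the \emph{scenarios}, and returns a decision that satisfies all or most of them.
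The \emph{risk} of this decision is the probability that it violates a new sample.
A \emph{PAC} (Probably Approximately Correct) guarantee states that the risk is unlikely to exceed a tolerance $\epsilon$.

Such guarantees are available when the algorithm has \emph{compression size} at most $d$, meaning that some $d$ or fewer scenarios always reproduce its decision.
If the decision satisfies all the scenarios, the classical bound on the probability of a risk above $\epsilon$ is $\binom{N}{d}(1-\epsilon)^{N-d}$~\cite{littlestone,floyd}.
Much smaller bounds hold under convexity or nondegeneracy assumptions~\cite{campi2008,calafiore2010}.
For algorithms that are merely stable and permutation invariant, Berger~\cite[Theorem~2]{berger} obtained the bound
\begin{equation}\label{eq:bound}
q(N,\epsilon)=\binom{N}{d}\min_{m=d,\ldots,N}\binom{m}{d}^{-1}(1-\epsilon)^{N-m}.
\end{equation}

Our contribution is a direct proof of~\eqref{eq:bound}, given in full in Section~\ref{ssec:proof}.
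It also explains the formula.
The term $(1-\epsilon)^{N-m}$ is the usual bound for a decision computed from $m$ scenarios and tested on the other $N-m$.
It is divided by $\binom{m}{d}/\binom{N}{d}$, the fraction of such splits that keep $d$ given scenarios out of the test.
Section~\ref{sec:discard} applies the same argument to the second main result of~\cite{berger}, on discarded scenarios.

\subsection*{Related work}

The idea of testing subsamples that contain the compression set is due to Bousquet, Hanneke, Moran and Zhivotovskiy~\cite[Theorem~15]{bousquet}; see also~\cite{hanneke}.
They cut the sample into $2d$ blocks, observe that \emph{some} union of $d$ blocks contains the compression set, and apply a union bound.
This gives the optimal rate, but not the constants in~\eqref{eq:bound}.
The step that we add is to use all subsamples of size $m$ and to count \emph{how many} contain the compression set.
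Counts of this kind are familiar in computational geometry, from the Clarkson--Shor technique~\cite{clarksonshor} and the sampling lemma of G\"artner and Welzl~\cite{gartner}.

The shortest earlier route to~\eqref{eq:bound} that we know is a recursion of Calafiore~\cite{calafiore2026}, which deletes one random scenario at a time.
Paccagnan and Tirlea~\cite{paccagnan} gave an elementary proof of the related \emph{wait-and-judge} bound of Campi and Garatti~\cite{garatti2021,campi2023}.
Section~\ref{ssec:previous} describes these arguments.
Our proofs use no result from any of these works.

\textit{Notation.}
We write $\Ne=\{0,1,\ldots\}$ and $[N]=\{1,\ldots,N\}$.
The family of $m$-element subsets of $[N]$ is $\binom{[N]}{m}$, and $Z^*$ is the set of finite tuples over $Z$, including the empty one.
For $\vz=(z_1,\ldots,z_N)$ and $M\subseteq[N]$, the subtuple $(z_i)_{i\in M}$, in its original order, is denoted by $\vz_M$.
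We set $0^0=1$.

\section{Problem Statement and Background}\label{sec:problem}

The setting is that of~\cite{berger}.
Let $X$ be a set of \emph{decisions} and $Z\subseteq2^X$ a set of \emph{constraints}.
A decision $x$ \emph{satisfies} a constraint $z$ when $x\in z$.

\begin{definition}
A \emph{scenario decision algorithm} is a map $\Alg:Z^*\to X$.
For a probability measure $\Prob$ on $Z$, the \emph{risk} of $x\in X$ is $V_\Prob(x)=\Prob[\{z\in Z:x\notin z\}]$.
\end{definition}

The scenarios $\vz=(z_1,\ldots,z_N)$ have law $\Prob^N$, and we seek bounds on $\Prob^N[V_\Prob(\Alg(\vz))>\epsilon]$ that hold for every $\Prob$.
For these probabilities to make sense, we take the sets $\{(\vz,z)\in Z^n\times Z:\Alg(\vz)\in z\}$, $n\in\Ne$, to be measurable for every algorithm considered.

\begin{assumption}\label{assum:well}
The algorithm $\Alg$ has two properties:
\begin{itemize}
\item \emph{permutation invariance}: reordering the entries of $\vz$ does not change $\Alg(\vz)$;
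\item \emph{stability}: if $\vz\in Z^*$, $z\in Z$ and $\Alg(\vz)\in z$, then $\Alg(\vz,z)=\Alg(\vz)$.
\end{itemize}
\end{assumption}

\subsection{Compression Sets}

\begin{definition}
A set $I\subseteq[N]$ is a \emph{compression set} for $\vz\in Z^N$ if $\Alg(\vz_I)=\Alg(\vz)$.
The \emph{compression size} $\rho(\Alg)$ is the least $d$ such that each $\vz\in Z^*$ has a compression set with at most $d$ elements, and is infinite if there is no such $d$.
\end{definition}

A tuple may have several minimal compression sets, and its entries may repeat.
Neither case will need separate treatment.

\section{Consistent Algorithms}\label{sec:consistent}

\begin{definition}
The algorithm $\Alg$ is \emph{consistent} if, for each $\vz\in Z^*$, the decision $\Alg(\vz)$ satisfies every entry of $\vz$.
\end{definition}

\subsection{Previous Proofs in the Literature}\label{ssec:previous}

We know three earlier routes to~\eqref{eq:bound}.

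\begin{enumerate}
\item \emph{Duality.}
Wait-and-judge bounds were derived from the dual of an infinite-dimensional linear program~\cite{garatti2021,campi2023}.
For a constant tolerance, the general bound of this type reduces to~\eqref{eq:bound}; see~\cite[Section~3.2]{calafiore2026}.

\item \emph{A distinguished compression set.}
The proof in~\cite{berger} first augments the problem in order to single out one compression set of size $d$.
It then finds by symmetry the probability that a given set is the distinguished one among $m$ scenarios, transfers this estimate to $N$ scenarios, and sums over the sets.
The argument of~\cite[Section~4.1]{paccagnan} has a similar structure.
It starts from a selection of compression sets that is preserved when unselected scenarios are deleted, relates the entries of a triangular array of probabilities, and treats atoms in a further step.

\item \emph{Recursion on the sample size.}
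Let $p_n=\Prob^n[V_\Prob(\Alg(\vz))>\epsilon]$.
Calafiore deletes a uniformly random scenario, conditions first on the full sample and then on the reduced one, and identifies the law of the latter.
This gives $(1-d/n)\,p_n\leq(1-\epsilon)\,p_{n-1}$; see~\cite[(8) and the proof of Corollary~2]{calafiore2026}.
Iterating over $n=m+1,\ldots,N$, telescoping the product, and using $p_m\leq1$ yields~\eqref{eq:bound}.
\end{enumerate}

\subsection{The Bound}

The statement below is that of~\cite[Theorem~2]{berger}.

\begin{theorem}\label{thm:main}
Let $\Alg$ be consistent and satisfy Assumption~\ref{assum:well}, with $\rho(\Alg)\leq d\in\Ne$.
For every probability measure $\Prob$ on $Z$, every integer $N\geq d$ and every $\epsilon\in(0,1]$,
\[
\Prob^N[V_\Prob(\Alg(\vz))>\epsilon]\leq\min_{m=d,\ldots,N}\frac{\binom{N}{d}}{\binom{m}{d}}\,(1-\epsilon)^{N-m}.
\]
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:main}}\label{ssec:proof}

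\begin{proof}
Fix $m\in\{d,\ldots,N\}$.
For $M\in\binom{[N]}{m}$, let $E_M$ be the event that $\Alg(\vz_M)$ has risk above $\epsilon$ and yet satisfies $z_i$ for all $i\notin M$.
These $N-m$ scenarios are independent of each other and of $\vz_M$, so $\Prob^N[E_M]\leq(1-\epsilon)^{N-m}$.

Let $T$ be the event $V_\Prob(\Alg(\vz))>\epsilon$.
Take any $\vz\in T$ and any compression set $I$ for $\vz$ with $\lvert I\rvert\leq d$.
By consistency, $\Alg(\vz_I)=\Alg(\vz)$ satisfies every $z_i$.
By Assumption~\ref{assum:well}, adding these scenarios to $\vz_I$ one at a time never changes the decision:
\begin{equation}\label{eq:between}
\Alg(\vz_M)=\Alg(\vz)\quad\text{whenever } I\subseteq M\subseteq[N].
\end{equation}
Thus $\vz\in E_M$ for each of the $\binom{N-\lvert I\rvert}{N-m}\geq\binom{N-d}{N-m}$ sets $M\in\binom{[N]}{m}$ that contain $I$.
The events $E_M$ therefore cover $T$ at least $\binom{N-d}{N-m}$ times, and
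\[
\Prob^N[T]\leq\frac{\sum_M\Prob^N[E_M]}{\binom{N-d}{N-m}}\leq\frac{\binom{N}{m}}{\binom{N-d}{N-m}}\,(1-\epsilon)^{N-m}.
\]
The last fraction equals $\frac{N!\,(m-d)!}{m!\,(N-d)!}=\binom{N}{d}/\binom{m}{d}$.
\end{proof}

\begin{remark}[Comparison]
Independence and property~\eqref{eq:between} are used, in some form, in all three earlier routes.
The proof above adds to them only a count of supersets.
It has no counterpart to the linear program of route~1), or to the augmentation and symmetry steps of route~2).
Route~3) is already short, so the saving there is smaller.
The work that it spends on one step of the recursion here proves the whole theorem.
The random index, the probabilities $p_n$ at other sample sizes, the iteration and the telescoping product all disappear.
\end{remark}

The next example shows that avoiding the augmentation also removes a real difficulty.
It is not needed for the proof, and it reflects the Tur\'an-type obstruction of~\cite[Section~4]{calafiore2026}.

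\begin{example}
Let decisions be subsets of $[0,1)$, and let a scenario require that the decision contain a uniformly random point.
Let $\Alg$ return the set of sampled points if this set has at most one point in each half of $[0,1)$, and return $[0,1)$ otherwise.
Then Theorem~\ref{thm:main} applies with $d=2$.

Suppose that an algorithm $\Alg'$ on augmented i.i.d.\ scenarios projects onto $\Alg$, is consistent, satisfies Assumption~\ref{assum:well}, and almost surely has exactly one compression set of size $2$ for $n\geq2$ scenarios.
Let $W$ be one minus the risk of its decision on the first two scenarios.
The set $\{1,2\}$ is a compression set exactly when this decision satisfies the other $n-2$ scenarios.
By symmetry, $\Exp[W^{n-2}]=\binom{n}{2}^{-1}$, so $\Exp[W]=1/3$ and $\Exp[W^2]=1/6$.
With probability $1/2$, the first two points lie in different halves.
A third point then almost surely changes the decision, so $W=0$ by stability.
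The Cauchy--Schwarz inequality gives $1/9\leq(1/2)(1/6)$, which is false.

Hence the uniqueness in~\cite[Assumption~2]{berger} cannot always be arranged while keeping the other hypotheses.
Route~2) must instead work with a compression set selected by a tie-breaking rule, and check that the selection survives deletions.
\end{example}

\begin{remark}[Wait-and-judge]
A weighted form of the count needs no bound on $\rho(\Alg)$.
Let $N\geq1$, let $s$ be the least size of a compression set for $\vz$ (assumed measurable), and let $V=V_\Prob(\Alg(\vz))$.
Give a set $M$ of size $m<N$ the weight $(1-V_\Prob(\Alg(\vz_M)))^{m-N}\in[1,\infty]$ if $\Alg(\vz_M)$ satisfies all $z_i$ with $i\notin M$, and the weight $0$ otherwise.
By independence, each weight has mean at most $1$.
If $s\leq m$, then by~\eqref{eq:between} at least a fraction $\binom{m}{s}/\binom{N}{s}$ of these sets have weight $(1-V)^{m-N}$.
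Average over $M$ and then over $m=0,\ldots,N-1$.
For $\beta\in(0,1)$, Markov's inequality shows that
\[
\frac1N\sum_{m=s}^{N-1}\frac{\binom{m}{s}}{\binom{N}{s}}\,(1-V)^{m-N}\leq\frac1\beta
\]
with probability at least $1-\beta$.
Solved for $V$, this is the wait-and-judge bound of~\cite[Theorem~1]{garatti2021}.
\end{remark}

\section{Relaxing the Consistency Assumption}\label{sec:discard}

We now allow up to $r$ scenarios to be dropped, by any rule, before the decision is computed.

\begin{definition}
A map $\sigma:Z^*\to Z^*$ is a \emph{selection algorithm} with \emph{discarding size} $r\in\Ne$ if, for each $N$ and $\vz\in Z^N$, we have $\sigma(\vz)=\vz_K$ for some $K\subseteq[N]$ with $\lvert K\rvert\geq N-r$.
If $\Alg$ is consistent, $\Blg=\Alg\circ\sigma$ is called a \emph{sample-and-discard} algorithm.
\end{definition}

\subsection{Previous Bounds in the Literature}

Bounds for such algorithms appear in~\cite{campi2011,margellos}, and bounds for particular discarding rules in~\cite{romao,calafiore2026}.
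Removal from a sample of a finite constraint set is studied in~\cite{removal}.
Under the hypotheses of Theorem~\ref{thm:discard} below, \cite[Theorem~4]{berger} gives the bound $\binom{N}{r}\,q(N-r,\epsilon)$, with $q$ as in~\eqref{eq:bound}, by a union bound over the discarded set.

\subsection{Our Bound}

Counting supersets of the discarded set, as we did for the compression set, introduces a second free parameter.

\begin{theorem}\label{thm:discard}
Let $\Alg$, $d$, $\Prob$ and $\epsilon$ be as in Theorem~\ref{thm:main}, let $\sigma$ have discarding size $r$, and let $\Blg=\Alg\circ\sigma$.
For all integers $m\geq d$, $\ell\geq r$ and $N\geq m+\ell$,
\[
\Prob^N[V_\Prob(\Blg(\vz))>\epsilon]\leq\frac{\binom{N}{r}\binom{N-r}{d}}{\binom{\ell}{r}\binom{m}{d}}\,(1-\epsilon)^{N-\ell-m}.
\]
\end{theorem}

Taking $\ell=r$ and minimizing over $m$ gives~\cite[Theorem~4]{berger}.
When that bound is below $1$, its minimizer satisfies $m<N-r$, so $\ell=r+1$ is admissible as well.
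For $\epsilon<1$, this choice divides the bound by $(r+1)(1-\epsilon)$, which is a strict improvement if $\epsilon<r/(r+1)$.

\subsection{Proof of Theorem~\ref{thm:discard}}

\begin{proof}
Put $k=N-\ell-m$.
There are $\frac{N!}{m!\,\ell!\,k!}$ pairs $(M,L)$ of disjoint subsets of $[N]$ with $\lvert M\rvert=m$ and $\lvert L\rvert=\ell$.
Let $E_{M,L}$ be the event that $\Alg(\vz_M)$ has risk above $\epsilon$ and satisfies $z_i$ for all $i\notin M\cup L$.
By independence, $\Prob^N[E_{M,L}]\leq(1-\epsilon)^k$.

Take any $\vz$ with $V_\Prob(\Blg(\vz))>\epsilon$.
Write $\sigma(\vz)=\vz_K$, where $D=[N]\setminus K$ has at most $r$ elements, and choose $I\subseteq K$ with $\lvert I\rvert\leq d$ and $\Alg(\vz_I)=\Alg(\vz_K)$.
Consider a pair with $M\supseteq I$ and $L\supseteq D$.
Then $I\subseteq M\subseteq K$, so~\eqref{eq:between}, whose derivation applies to any tuple, gives $\Alg(\vz_M)=\Alg(\vz_K)=\Blg(\vz)$.
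Every $i\notin M\cup L$ lies in $K$, so $\vz\in E_{M,L}$ by consistency.

Since $N\geq d+r$, the sets $I$ and $D$ extend to disjoint sets of sizes $d$ and $r$.
Hence there are at least $\frac{(N-r-d)!}{(m-d)!\,(\ell-r)!\,k!}$ such pairs.
Dividing $\sum_{M,L}\Prob^N[E_{M,L}]$ by this number bounds the required probability by
\[
\frac{N!}{(N-r-d)!}\cdot\frac{(\ell-r)!}{\ell!}\cdot\frac{(m-d)!}{m!}\,(1-\epsilon)^k,
\]
which is the stated expression.
\end{proof}

\section{Conclusion}

Berger's compression bound is the hold-out bound summed over all splits of the sample and divided by the number of splits that are sure to retain a compression set.
This observation proves the theorem at full strength in one step, whatever the degeneracy of the problem.
It also gives the wait-and-judge bound and a sharper bound for discarded scenarios.
We have not addressed the optimality of~\eqref{eq:bound}; a smaller bound is known for algorithms with an additional ordering property~\cite[Theorem~1]{calafiore2026}.

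\end{document}
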